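# Multi-Robot Perimeter Patrol Against a Full-Knowledge Opponent: Beyond the Markovian Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Agmon, Kaminka, and Kraus (2011) computed the best perimeter patrol among those in which equally spaced robots follow one shared first-order Markov chain. They left open whether memory can improve it. We compare their patrol with *all* strategies, allowing arbitrary memory, spacing and correlation. We work in their basic model: unit turning cost, perfect local sensing, an integer number $d$ of segments per robot, and penetration time $d/2\le t<d$. Let $\rho=(t+1-\lceil d/2\rceil)/\lfloor d/2\rfloor$. An explicit Markovian patrol guarantees detection probability $\rho/e$. No strategy guarantees more than $2\rho$, or more than $(1+o(1))\rho/e$ as $\rho\to0$, uniformly in the number of robots. For $\rho\le1/4$, the best Markovian patrol is exactly optimal among coordinated strategies if and only if $2t-d\le1$. In the remaining cases with $\rho\le 1/4$, we construct a strictly better patrol with at most $d$ memory states in time polynomial in $d$.

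## 1. Introduction

In adversarial perimeter patrol, $k$ robots guard a closed path of $N=kd$ segments. An adversary knows their strategy, watches them move, and chooses a segment and a time for a penetration that lasts $t$ time units. The robots want to maximize the probability of detection in the worst case.

Agmon et al. (2011) solved this problem in polynomial time within a one-parameter family. Their robots are equally spaced, and in each time unit they all go straight with probability $p$ and otherwise all turn around. The authors describe the optimality of such first-order strategies as hard to prove or disprove, and leave the comparison with higher-order strategies for future work.

Consider, for example, $d=1000$ and $t=550$. The Markovian patrol detects the adversary with probability about $0.04$. The standard upper bound for general strategies is $t/d=0.55$, which leaves room for a much better patrol that uses memory or moves robots independently. We show that no patrol reaches $0.114$ on this instance.

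Let $V_M\le V_C\le V^*$ be the best guarantees of Markovian, coordinated (equally spaced and moving in unison), and unrestricted strategies. Let

$$\rho=\frac{t+1-\lceil d/2\rceil}{\lfloor d/2\rfloor}\approx\frac{2t}{d}-1 .$$

For unit turning cost, perfect local sensing, every $k\ge1$ and $d/2\le t<d$, we prove the following.

1. **A constant factor on every instance** (Theorems 3 and 7):
$$\rho/e\le V_M\le V^*\le2\rho .$$
The lower bound is achieved by $p=1-1/(\lfloor d/2\rfloor+1)$, so it needs no optimization.

2. **The sharp constant** (Corollary 11). With an absolute implied constant,
$$V^*\le\Big(1+O\big(\sqrt{\rho\ln(e/\rho)}\big)\Big)\frac{\rho}{e}.$$
Thus the Markovian patrol is asymptotically optimal among all strategies as $\rho\to0$.

3. **An exact criterion for $\rho\le1/4$**, which means roughly $t\le5d/8$ (Theorems 4, 12 and 14). The best Markovian parameter is $p=1-1/(d-t)$. If $2t-d\le1$, then $V_M=V_C$. If $2t-d\ge2$, a coordinated finite-memory patrol, computable in time polynomial in $d$, is strictly better.

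The third result answers the question of Agmon et al. in the negative. The first two bound what can be gained by dropping their assumptions.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 analyzes Markovian patrols, Section 5 bounds all patrols, and Section 6 examines when memory helps. Section 7 concludes.

## 2. Related Work

The closest work is that of Agmon et al. (2011), whose algorithm FindP finds the best $p$ by intersecting detection polynomials. They also argue that equal spacing and coordination are optimal. That argument compares robots that follow a common Markovian rule, so it does not bound history-dependent strategies, and we do not use it.

Buermann and Zhang (2020, 2022) obtained closed formulas for the detection probabilities of Markovian patrols by counting lattice paths. Our Lemma 1 expresses such probabilities in a form suited to our estimates, and we claim no priority for it. Related reflection identities for the continuous analogue of the walk are due to Cinque and Orsingher (2020). Oshrat, Agmon, and Kraus (2020) improved patrols of open fences by letting the policy depend on location.

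Brázdil, Hliněný, Kučera, Řehák, and Abaffy (2015) studied history-dependent patrols on general graphs. They proved that optimal strategies exist, approximated them in exponential time, and solved a class of fully connected instances using memory. John, Díaz-García, Marden, and Bullo (2026) added memory by lifting Markov chains, against an adversary that is unaware of the lifted states.

The usual upper bound in patrolling games counts the locations that can be visited during one attack (Alpern, Morton, & Papadaki, 2011; Duan, Paccagnan, & Bullo, 2020). Here it gives $t/d$, which is never below $1/2$, whereas we show that the value has order $\rho$. Lin (2019) solved a different perimeter game, in which patrollers are dispatched at a limited rate and the attacker sees at most those that pass by.

We know of no earlier constant-factor or asymptotic optimality result for the present model against unrestricted strategies.

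## 3. Robot and Adversary Model

### 3.1 The Environment and the Robots

The perimeter is the cycle $\mathbb Z_N$, and segment $j$ is the edge $\{j-1,j\}$. We assume that $d=N/k$ is an integer. Each robot occupies a segment and faces one of its endpoints. In each time unit it either advances one segment or turns around in place. Robots may meet and pass each other.

Put a *marker* on the endpoint that a robot faces. Under either action the marker moves by $\pm1$, and it crosses exactly the segment that the robot occupies after the action. Going straight repeats the marker's previous step, and turning reverses it. We work with markers from now on.

A *strategy* is any probability distribution on the team's trajectories, including the initial placement. It is *coordinated* if the markers are at $S(s),S(s)+d,S(s)+2d,\dots$ at time $s$, for a single walk $S$. It is *Markovian* if, in addition, $S$ repeats its previous step with probability $p$ and reverses it with probability $q=1-p$, independently at each time.

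### 3.2 The Adversary

A penetration that starts at time $s$ is detected if a marker crosses its segment in one of the steps $s+1,\dots,s+t$. Let $\mathcal F_s$ denote the history up to time $s$. Only histories of positive probability are considered.

**Definition 1.** *The* guarantee *of a strategy is the infimum, over histories and segments, of the conditional probability of penetration detection ($\mathsf{ppd}$). The suprema of the guarantee over Markovian, coordinated and all strategies are $V_M$, $V_C$ and $V^*$.*

If $2t<d$, some segment is always out of reach and $V^*=0$. If $t\ge d$, going straight forever gives guarantee 1. We therefore assume $d/2\le t<d$ and write

$$g=d-t,\qquad \sigma=2t-d,\qquad D=\lfloor\sigma/2\rfloor+1,\qquad h=\lfloor d/2\rfloor,\qquad \iota=d\bmod2 .$$

We call $\sigma$ the *slack*. These quantities satisfy

$$h=g+D-1,\qquad \sigma=2D-2+\iota,\qquad t=g+\sigma=h+D-1+\iota,\qquad \rho=D/h\le1 .$$

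## 4. Markovian Patrols

### 4.1 Detection Probabilities

Let $0<q<1$. Assume by symmetry that $S$ is at 0 and that its last step was $+1$. Segment $y\in\{1,\dots,d\}$ is crossed when $S$ reaches $y$ or $y-1-d$. These points lie at *forward distance* $y$ and *backward distance* $d+1-y$. They are more than $t$ apart, so $\mathsf{ppd}_y$ is the sum of the two probabilities of reaching them within $t$ steps.

Reaching a point at distance $y$ after $r$ steps away from it takes $y+2r$ steps. Let $A(y,r)$ be the probability of reaching it with at most $r$ such steps when the previous step was toward it. Define $B(y,r)$ in the same way when the previous step was away from it.

Write $W_{a,b}=X-Y$ for independent $X\sim\mathrm{Bin}(a,q)$ and $Y\sim\mathrm{Bin}(b,q)$. Let $\psi(z)=\mathbf 1[z\ge0]+\mathbf 1[z\ge1]$.

**Lemma 1.** *For $y\ge1$ and $r\ge0$,*

$$A(y,r)=\mathbb E\,\psi(W_{r,y+r}),\qquad B(y,r)=\mathbb E\,\psi(W_{r+1,y+r-1}-1).$$

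*Proof.* The probabilities are determined by $A(0,r)=1$, $B(\cdot,-1)=0$ and

$$A(y,r)=pA(y-1,r)+qB(y+1,r-1),\qquad B(y,r)=qA(y-1,r)+pB(y+1,r-1).$$

The claimed expressions satisfy the first recurrence by conditioning on one trial of $Y$, and the second by conditioning on one trial of $X$. They satisfy the boundary conditions because $W_{r,r}$ is symmetric and $W_{0,b}\le0$. □

In particular, the advantage of stepping toward the target rather than away from it is

$$A(y-1,r)-B(y+1,r-1)=\Pr(W_{r,y+r-1}\in\{0,1\})>0. \tag{1}$$

**Lemma 2.** *For $y\ge1$ and $r\ge0$, $B(y,r)\ge(r+1)\,q\,p^{y+r-1}$.*

*Proof.* Put $a=r+1$ and $b=y+r-1\ge a-1$. In Lemma 1, the outcome $(X,Y)=(n,0)$ has weight $\min(n,2)$. For $3\le n\le a$, the outcome $(n-1,1)$ has weight at least 1, and it is $nb/(a-n+1)\ge n$ times as likely as $(n,0)$. Hence $B(y,r)\ge\sum_n n\Pr(X=n,Y=0)=aqp^b$. □

Segment $t+1$ can be reached only backward, at distance $g$. We denote its detection probability by

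$$U(q)=\mathsf{ppd}_{t+1}=B(g,D-1).$$

For $y>t+1$ we have $\mathsf{ppd}_y>U(q)$, because the walk may reach the nearer point without reaching $-g$.

### 4.2 An Explicit Patrol for Every Instance

**Theorem 3.** *The Markovian patrol with $q=1/(h+1)$ has guarantee at least $\rho p^h>\rho/e$.*

*Proof.* Here $q/p=1/h$ and $p^h>1/e$. If $y\le h$, then $\mathsf{ppd}_y\ge p^y\ge\rho p^h$. If $y\ge t+1$, Lemma 2 gives $\mathsf{ppd}_y\ge U(q)\ge Dqp^{h-1}=\rho p^h$.

Otherwise $y=t+1-j$ with $1\le j\le D-1+\iota$. By Bernoulli's inequality and $D\le h$, the forward probability is at least

$$p^y=p^hp^{D+\iota-j}\ge p^h\,q\,(j+1-\iota).$$

Let $(j_1,j_2)=(\lceil j/2\rceil,\lfloor j/2\rfloor)$ if $d$ is even, and let $(j_1,j_2)=(\lfloor j/2\rfloor,\lceil j/2\rceil)$ if $d$ is odd. The backward probability is $B(g+j,D-j_1-1)$. By Lemma 2 it is at least

$$\frac{p^h}{h}(D-j_1)p^{j_2}\ge\frac{p^h}{h}\big(D-j_1-qj_2(h-j_1)\big)=p^h\Big(\rho-qj-\frac{q\,j_1(1-j_2)}h\Big).$$

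The product $j_1(1-j_2)$ is positive only if $j=1$ and $\iota=0$, and then it equals 1. The two bounds therefore add up to at least $\rho p^h$. □

### 4.3 The Best Markovian Patrol for Small Slack

**Theorem 4.** *If $g\ge2$, then $U$ has its unique maximum at $q=1/g$. If $\rho\le1/4$, then at this value of $q$ every other segment has $\mathsf{ppd}$ strictly larger than $U(q)$. Consequently, for $\rho\le 1/4$, the best Markovian parameter is $p=1-1/(d-t)$ and $V_M=U(1/g)$.*

*Proof.* Put $a=D$ and $b=h-1$, so that $U(q)=\mathbb E\,\psi(W_{a,b}-1)$. Differentiating one trial at a time gives

$$U'(q)=a\Pr(W_{a-1,b}\in\{0,1\})-b\Pr(W_{a,b-1}\in\{1,2\}).$$

We have

$$a\Pr(\mathrm{Bin}(a-1,q)=i)=\frac{i+1}{q}\Pr(X=i+1)=\frac{a-i}{p}\Pr(X=i),$$

and likewise for $Y$. Therefore

$$U'(q)=\mathbb E\Big[\Big(\frac Xq+\frac{a-X}p-\frac{b-Y}p-\frac Yq\Big)\mathbf 1[X-Y=1]\Big]=\frac{1-gq}{pq}\Pr(W_{a,b}=1).$$

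This proves the first claim.

Now let $q=1/g$ and $\rho\le1/4$, that is, $g-1\ge3D$. Segments $y\le t$ have $\mathsf{ppd}_y\ge p^t$, so it suffices to show $U(q)<p^t$. Since $t\le g+2D-1\le\frac53(g-1)$ and $p^{g-1}>1/e$, we have $p^t>e^{-5/3}>2/11$. Also $Dq/p\le1/3$ and $D+h-2\ge t-2$, so

$$U(q)\le\Pr(X=1,Y=0)+2\Pr(X\ge2)\le Dqp^{D+h-2}+D(D-1)q^2\le\frac{p^t}{3p}+D(D-1)q^2 .$$

If $D=1$, this is less than $p^t$ because $p\ge3/4$. If $D\ge2$, then $p\ge6/7$ and $U(q)<\frac7{18}p^t+\frac19<p^t$. □

## 5. Upper Bounds for Arbitrary Teams

Throughout this section we fix an arbitrary strategy with guarantee $v>0$.

Lift every marker to $\mathbb Z$, together with its translates by multiples of $N$. Number these copies in nondecreasing order as $x_i(s)$, $i\in\mathbb Z$, and let two copies exchange numbers whenever they pass each other. Then $x_{i+k}=x_i+N$, and each $x_i$ changes by $-1$, $0$ or $1$ per step. The gaps $G_i=x_i-x_{i-1}$, $1\le i\le k$, have average $d$ at all times.

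**Lemma 5.** *After every history, $G_i(s)\le2t$. If $G_i(s)>t$, each of the following events has conditional probability at least $v$ given $\mathcal F_s$:*

$$\begin{aligned}E^-_{i,s}&:\quad x_i(u)=x_{i-1}(s)+t\ \text{ for some }u\in(s,s+t],\\ E^+_{i,s}&:\quad x_{i-1}(u)=x_i(s)-t\ \text{ for some }u\in(s,s+t].\end{aligned}$$

*Proof.* If $G_i(s)>t$, the edge $\{x_{i-1}(s)+t,\ x_{i-1}(s)+t+1\}$ lies in the gap. Copies to the left of the gap cannot cross it in time. A penetration there is therefore detected only if $x_i$ comes down to its left endpoint, which is the event $E^-_{i,s}$. This event is impossible if $G_i(s)>2t$, contrary to $v>0$. The claim for $E^+_{i,s}$ is symmetric. □

### 5.1 A Constant-Factor Bound

We charge each event of Lemma 5 to a rectangle in space-time. The total available area is governed by the slack.

**Lemma 6.** *$v(g-1)\le(\sigma+2)/2$.*

*Proof.* Fix $i$ and a horizon $n$. Put $x=x_i$, $\bar x=x_{i-1}+2t+2$ and $g_s=G_i(s)-t$. Interpolate the paths linearly. By Lemma 5, $x<\bar x$.

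Let the point $(\xi,\eta)$ represent time $\xi+\eta$ and position $\xi-\eta$. A path $f$ of speed at most 1 has nondecreasing coordinates

$$\xi_f(s)=\tfrac12(s+f(s)),\qquad \eta_f(s)=\tfrac12(s-f(s)).$$

If $\xi\ge\xi_f(u)$ and $\eta\le\eta_f(u)$ for some $u$, the speed bound gives $\xi-\eta\ge f(\xi+\eta)$. We then say that the point is *above* $f$. If both inequalities are reversed, the point is *below* $f$.

Let $\Omega_i$ consist of the points with time in $[0,n+t+1]$ and position between $x$ and $\bar x$. Its area is $\frac12\int(2t+2-G_i)$, so

$$\sum_{i=1}^k\operatorname{area}(\Omega_i)=\tfrac12k(n+t+1)(\sigma+2). \tag{2}$$

For $1\le s\le n$ with $g_s>0$, define

$$\begin{aligned}R^-_s&=[\xi_{\bar x}(s-1),\ \xi_{\bar x}(s)]\times[\eta_x(s),\ \eta_x(s)+g_s],\\ R^+_s&=[\xi_{\bar x}(s),\ \xi_{\bar x}(s)+g_s]\times[\eta_x(s-1),\ \eta_x(s)].\end{aligned}$$

Their points have times between $s-1$ and $s+1+G_i(s)/2\le s+t+1$. Their interiors are pairwise disjoint. This is clear for two rectangles of the same sign. The rectangles $R^-_s$ and $R^+_{s'}$ are separated in $\eta$ if $s'\le s$, and in $\xi$ if $s'\ge s$.

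Suppose that $E^-_{i,s}$ occurs, at time $u$. Then $s+g_s\le u\le s+t$, and hence

$$\xi_x(u)\le\xi_{\bar x}(s)-1\le\xi_{\bar x}(s-1),\qquad \eta_x(u)\ge\eta_x(s)+g_s .$$

So $R^-_s$ is above $x$. It is below $\bar x$ because $\eta_x(s)\ge\eta_{\bar x}(s)$. Thus $R^-_s\subseteq\Omega_i$. Symmetrically, $E^+_{i,s}$ implies $R^+_s\subseteq\Omega_i$.

The areas of $R^-_s$ and $R^+_s$ add up to $c_sg_s$, where $c_s=1-(g_s-g_{s-1})/2\ge0$. Both rectangles are determined by $\mathcal F_s$. By Lemma 5,

$$\mathbb E\operatorname{area}(\Omega_i)\ge v\,\mathbb E\sum_{s=1}^nc_s\max(g_s,0)\ge v\,\mathbb E\sum_{s=1}^nc_sg_s .$$

Since $|g_s-g_{s-1}|\le2$,

$$c_sg_s=g_s-\tfrac14(g_s-g_{s-1})^2-\tfrac14(g_s^2-g_{s-1}^2)\ge g_s-1-\tfrac14(g_s^2-g_{s-1}^2).$$

The last term telescopes, $|g_s|\le t$, and $g_s$ averages to $g$ over $i$. So (2) is at least $vk\big(n(g-1)-t^2/4\big)$. Divide by $kn$ and let $n\to\infty$. □

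**Theorem 7.** *For all $k\ge1$ and $d/2\le t<d$, we have $V^*\le2\rho$. The patrol of Theorem 3 is therefore within a factor $2e$ of every strategy.*

*Proof.* In $t$ steps the team crosses at most $kt$ of the $kd$ segments, so $v\le t/d\le(1+\rho)/2$. This is at most $2\rho$ if $\rho\ge1/3$.

If $\rho<1/3$, Lemma 6 gives $v\le(D+\frac12)/(h-D)$. For $D=1$ we have $h\ge4$, and this bound is at most $2/h$. For $D\ge2$ it is at most $\frac54D/(\frac23h)<2\rho$. □

### 5.2 The Sharp Constant

To recover the factor $1/e$, we use the fact that the team must remain ready to reverse while it is on its way to a distant segment. We first reduce the whole team to two walkers.

The quantities $f_i(s)=x_i(s)-id$ are periodic in $i$, and their spread $\max_if_i-\min_if_i$ is an integer that is at most $N$. Let $Z$ be the largest spread over all histories. Define

$$P(s)=\max_if_i(s)-Z,\qquad Q(s)=\min_if_i(s),\qquad \delta(s)=Q(s)-P(s).$$

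Both walkers change by $-1$, $0$ or $1$ per step. Their separation $\delta$ is nonnegative, and it is zero after some history. For $s\le u$ define the *lags*

$$\lambda_P(s,u)=(u-s)-\big(P(u)-P(s)\big),\qquad \lambda_Q(s,u)=(u-s)+\big(Q(u)-Q(s)\big).$$

They measure how far $P$ falls short of rising at full speed, and how far $Q$ falls short of descending at full speed. Lags are nonnegative and additive over consecutive intervals. They satisfy

$$\lambda_P(s,u)+\lambda_Q(s,u)=2(u-s)+\delta(u)-\delta(s),\qquad \delta(u)\le\delta(s)+\lambda_P(s,u). \tag{3}$$

**Lemma 8.** *Given $\mathcal F_s$, each of the events $\lambda_P(s,s+g)\le\sigma$ and $\lambda_Q(s,s+g)\le\sigma$ has probability at least $v$.*

*Proof.* Choose $i$ so that $f_{i-1}(s)$ is minimal. Then $G_i(s)\ge d>t$. On $E^-_{i,s}$ there is a time $u\le s+t$ with $Q(u)\le f_i(u)=Q(s)-g$. Necessarily $u\ge s+g$, so

$$\lambda_Q(s,s+g)\le\lambda_Q(s,u)\le t-g=\sigma .$$

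For $P$, choose $i$ so that $f_i(s)$ is maximal and use $E^+_{i,s}$. □

Thus each walker must always be ready to run toward the other, although they cannot cross. Fix a real number $M\ge D$ and set

$$\kappa=\frac1{2M},\qquad C=De^{\kappa\iota},\qquad \Lambda=\sigma+2M\ln\frac1v,\qquad K=\lfloor\Lambda/2\rfloor+\sigma+1,$$

$$\ell=g-K,\qquad n=g-2K-2\sigma-\Lambda .$$

Assume for now that $n>0$. The *score* of $P$ from time $s$ is

$$\Phi_P(s)=e^{-\kappa(\delta(s)+\lambda_P(s,s+\ell))}\,\mathbf 1[\lambda_P(s,s+\ell)\le\sigma],$$

and $\Phi_Q(s)$ is defined in the same way with $\lambda_Q$.

Fix a history ending at a time $s_0$ with $\delta(s_0)\le\Lambda$. Let $T$ be the first time $u$ with $\lambda_P(s_0,u)>\sigma$, and let $\mathcal S$ be the event $T>s_0+\ell$. For $s\in I=\{s_0+1,\dots,s_0+\ell-K\}$, put

$$w_s=e^{-\kappa(\delta(s_0)+\lambda_P(s_0,s))}\,\mathbf 1[s<T\text{, and both }P\text{ and }Q\text{ rise in step }s].$$

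This weight is determined by $\mathcal F_s$. Let $E_s$ be the event $\lambda_Q(s,s+g)\le\sigma$. The next lemma limits the total weight that one reversal can serve.

**Lemma 9.** *On every trajectory, $\sum_{s\in I}w_s\mathbf 1[E_s]$ is zero if $\mathcal S$ occurs, and is at most $C\,\Phi_Q(T)$ otherwise.*

*Proof.* Suppose that the sum has $c\ge1$ nonzero terms, the first at index $s$. If $T>s+K$, then (3) gives

$$2K\le\delta(s)+\lambda_P(s,s+K)+\lambda_Q(s,s+K)\le\delta(s_0)+\lambda_P(s_0,s+K)+\sigma\le\Lambda+2\sigma .$$

This contradicts the choice of $K$. Hence $T\le s+K\le s_0+\ell$, so $\mathcal S$ fails. Also $T+\ell\le s+g$, so

$$\lambda_Q(s,T)+\lambda_Q(T,T+\ell)\le\sigma .$$

Both walkers rise at each of the other $c-1$ indices, which lie between $s$ and $T$. For $Q$ this gives $2(c-1)\le\lambda_Q(s,T)\le\sigma$, and so $c\le D$. For $P$ it gives $(T-s)+P(T)-P(s)\ge2(c-1)$, and so

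$$\delta(T)\le\delta(s)+\lambda_Q(s,T)-2(c-1).$$

Combining the last two displays and using (3),

$$\Phi_Q(T)\ge e^{-\kappa(\delta(s)+\sigma+2-2c)}\ge w_s\,e^{-\kappa(\sigma+2-2c)} .$$

Every nonzero term is at most $w_s$. The sum is therefore at most $c\,e^{(D-c)/M}e^{\kappa\iota}\,\Phi_Q(T)$. The function $ce^{-c/M}$ increases for $c\le M$, and $c\le D\le M$. So this bound is at most $C\,\Phi_Q(T)$. □

**Theorem 10.** *Let $L=\ln(e/\rho)$. For all $k\ge1$, all $d/2\le t<d$, and every $M\ge D$ for which the denominator is positive,*

$$V^*\le\frac\rho e\cdot\frac{e^{\iota/(2M)}}{1-13\rho-4ML/h}.$$

*Proof.* We may assume $v\ge\rho/e$. Then

$$n\ge g-6\sigma-2-4ML\ge h-13D-4ML>0 .$$

It therefore suffices to prove $v\le C/(en)$.

Let $a$ be the supremum of the conditional expected score, over all histories and both walkers. Applying Lemma 8 after a history with $\delta=0$ gives $a\ge ve^{-\kappa\sigma}=e^{-\kappa\Lambda}$. After a history with $\delta>\Lambda$, the score is at most $e^{-\kappa(\lfloor\Lambda\rfloor+1)}<a$. So $a$ is also the supremum over histories with $\delta\le\Lambda$.

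Fix such a history, ending at $s_0$, and condition on it throughout. We bound the expected score of $P$. The bound for $Q$ follows by the symmetry $(P,Q)\mapsto(-Q,-P)$.

Let $s\in I$. On the event $T>s$, Lemmas 8 and 9 and the definition of $a$, applied at the stopping time $T$, give

$$v\,\mathbb E\Big[\sum_{j\in I,\,j\ge s}w_j\,\Big|\,\mathcal F_s\Big]\le\mathbb E\Big[\sum_{j\in I,\,j\ge s}w_j\mathbf 1[E_j]\,\Big|\,\mathcal F_s\Big]\le Ca\big(1-\Pr(\mathcal S\mid\mathcal F_s)\big).$$

On the event $T\le s$ the sums vanish. Hence, for any $0<\gamma<v/(Ca)$, we have $\gamma w_s<1$ and

$$\Pr(\mathcal S\mid\mathcal F_s)+\gamma\,\mathbb E\Big[\sum_{j\in I,\,j\ge s}w_j\,\Big|\,\mathcal F_s\Big]\le1 . \tag{4}$$

We integrate (4) by a discrete Gronwall argument. Put $\Pi_s=\prod_{j\in I,\,j\le s}(1-\gamma w_j)^{-1}$, with $\Pi_{s_0}=1$. Then $\Pi_s-\Pi_{s-1}=\gamma w_s\Pi_s$, which is nonnegative and determined by $\mathcal F_s$. Multiply (4) by this increment, sum over $s\in I$, and add one more copy of (4) for $s=s_0+1$. The multipliers up to index $j$ add up to $\Pi_j$. Taking expectations gives

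$$\mathbb E\big[\Pi_{\max I}\mathbf 1_{\mathcal S}\big]+\gamma\,\mathbb E\sum_{j\in I}w_j\Pi_j\le1+\gamma\,\mathbb E\sum_{s\in I}w_s\Pi_s .$$

Thus $\mathbb E[\Pi_{\max I}\mathbf 1_{\mathcal S}]\le1$.

On $\mathcal S$, the walker $P$ fails to rise in at most $\sigma$ of the $g-2K$ steps in $I$. With $u=\max I$, the number of these steps in which $Q$ fails to rise is at most

$$(u-s_0)-\big(Q(u)-Q(s_0)\big)=\lambda_P(s_0,u)+\delta(s_0)-\delta(u)\le\sigma+\Lambda .$$

So at least $n$ weights are nonzero, and each of them is at least $\Phi_P(s_0)$. Since $e^z\ge ez$, on $\mathcal S$ we have

$$\Pi_{\max I}\ge e^{\gamma n\Phi_P(s_0)}\ge e\gamma n\,\Phi_P(s_0).$$

The score is zero outside $\mathcal S$, so $e\gamma n\,\mathbb E\,\Phi_P(s_0)\le1$. Taking the supremum over histories and walkers gives $e\gamma na\le1$. Letting $\gamma\to v/(Ca)$ gives $v\le C/(en)$. □

**Corollary 11.** *For all $k\ge1$ and $d/2\le t<d$, with an absolute implied constant,*

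$$\frac\rho e\le V_M\le V^*\le\Big(1+O\big(\rho L+\iota\sqrt{L/d}\,\big)\Big)\frac\rho e .$$

*The relative error is $O(\sqrt{\rho L})$, so $V^*/V_M\to1$ as $\rho\to0$, uniformly in $k$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, take $M=D$ if $d$ is even and $M=\max(D,\sqrt{h/L})$ if $d$ is odd. If $13\rho+4ML/h\le1/2$, apply Theorem 10. Otherwise the stated error term is bounded below by a positive constant, and Theorem 7 suffices. Finally, $1/d\le\rho$ and $\rho L\le1$. □

## 6. When Memory Improves the Patrol

In Sections 6.1 and 6.2 we assume $\rho\le1/4$ and set $q=1/g$. Then $g\ge4$, and $V_M=U(q)$ by Theorem 4.

### 6.1 Minimal Slack

**Theorem 12.** *If $\rho\le1/4$ and $2t-d\le1$, then $V_C=V_M$. If moreover $2t=d$, then $V^*=V_M$.*

*Proof.* Here $D=1$ and $U(z)=z(1-z)^{g-1}$. Take a coordinated strategy with guarantee $v>0$. A penetration at segment $t+1$ is detected only if the next $g$ steps all go toward it, and the same holds for its mirror image. So after every history, and for either direction, the next $g$ steps all take that direction with probability at least $v$.

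Let $a\ge v$ be the supremum, over histories and directions, of the probability that the next $g-1$ steps all take that direction. Put $z=v/a$. After every history, each direction is taken next with probability at least $z$, and hence at most $1-z$. Therefore $a\le(1-z)^{g-1}$, and $v=za\le U(z)\le V_M$.

If $2t=d$, Lemma 5 forces all gaps to equal $d$ at all times under any strategy with positive guarantee. The markers then move in unison, and the same argument applies. □

### 6.2 A Better Patrol for Larger Slack

Now let $2t-d\ge2$, so that $D\ge2$. A *run* is a maximal sequence of steps in one direction, and its *age* is the number of steps made in it so far.

We look for a change in the turning probabilities during a run with two first-order properties. It should not affect penetrations that start early in that run, and it should make the run more likely to reach length $h$. For $0\le j\le D-1$ put

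$$b_j=p^j\Pr(W_{D-1-j,\,h-1}\in\{0,1\}).$$

**Lemma 13.** *There are rational numbers $\theta_1,\dots,\theta_{h-1}$ such that*

$$\sum_{j=0}^{D-1}b_j\theta_{m+j}=0\quad(1\le m\le g-1),\qquad\sum_{i=1}^{h-1}\theta_i=-1 .$$

*Proof.* Otherwise the all-ones vector is a linear combination of the rows of the first $g-1$ equations. This means that $b(z)=\sum_jb_jz^j$ divides $1+z+\dots+z^{h-2}$. All roots of $b$ then have modulus 1, so its positive coefficients $b_0$ and $b_{D-1}$ are equal. But

$$b_0\ge\Pr(\mathrm{Bin}(D-1,q)\le1)\,p^{h-1}>p^{D-1}p^{h-1}=b_{D-1}. \qquad\square$$

The following coordinated patrol has $2h\le d$ memory states. Its positive constants $C_1$, $C_2$ and $\varepsilon$ are chosen in the proof below.

---

**Algorithm 1** MemoryPatrol$(d,t)$

1. Keep the age $m\in\{1,\dots,h\}$ of the current run, capped at $h$. Keep a flag that is set exactly when the previous run had length $h-1$. Start with $m=1$ and the flag unset.
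2. In each time unit, all robots turn around with probability
$$q+\varepsilon\Big(-\mathbf 1[m=h-1]+C_1\theta_m\mathbf 1[\text{flag set},\ m<h]+C_2\mathbf 1[m=h]\Big),$$
and otherwise all go straight.

---

The memory state is a function of the history, so the adversary knows it.

**Theorem 14.** *If $\rho\le1/4$ and $2t-d\ge2$, one can compute, in time polynomial in $d$, parameters for which MemoryPatrol has guarantee strictly larger than $V_M$.*

*Proof.* Detection probabilities depend only on the memory state and on the segment's position relative to the robots. Each is a polynomial in $\varepsilon$. At $\varepsilon=0$, Theorem 4 shows that all of them exceed $V_M$, except those of segment $t+1$, which equal $V_M$. It suffices to make the derivative for this segment positive in every memory state.

Consider a penetration there that starts at age $m$. Its target is at backward distance $g$, and the *initial run*, the one in progress, heads away from it. At any moment, let $y$ be the distance to the target. Let $r$ be $D-1$ minus the number of steps taken away from it since the penetration began. The moment is *live* if the target has not been reached and $r\ge0$.

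The sum $y+r$ starts at $h$. It drops by one with each step toward the target and is otherwise unchanged. Live moments are therefore of three kinds:

* **(a)** moments in the initial run, at ages $m,\dots,m+D-1$ before capping;
* **(b)** moments in later runs that head away, at ages at most $D-1\le h-2$;
* **(c)** moments in runs that head toward the target, at ages at most $h-1$, where age $h-1$ forces $r=0$.

Differentiate the path probabilities at $\varepsilon=0$. Each live moment contributes the product of three factors: its Markovian probability, the coefficient of $\varepsilon$ in its turning probability, and the advantage of turning. By (1), this advantage is positive in cases (a) and (b), and negative in case (c). Write the derivative as $J_0+C_1J_1+C_2J_2$, following the three terms in Algorithm 1.

*The term $J_2$.* Ages of at least $h$ occur only in case (a), and they occur there exactly when $m\ge g$. So $J_2>0$ for $m\ge g$, and $J_2=0$ for $m\le g-1$.

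*The term $J_1$, for $m\le g-1$.* If the initial run is flagged, then by (1) it contributes $\sum_jb_j\theta_{m+j}=0$. A later flagged run that heads away has no live moment, by the last clause of (c).

A flagged run that heads toward the target must follow an away run of length $h-1$. By (a) and (b), it has live moments only if $m=g-1$ and the initial run uses all $D-1$ permitted steps. In that case age $i$ is reached with probability $p^{D-1}qp^{i-1}$, and the advantage of turning there is $-p^{h-i-1}$. Hence $J_1=0$ for $m\le g-2$, while for $m=g-1$,

$$J_1=-qp^{D+h-3}\sum_{i=1}^{h-1}\theta_i>0 .$$

*The term $J_0$, for $m\le g-2$.* Age $h-1$ occurs only in case (c), where lowering the turning probability helps. It does occur, after $D-1$ steps away from the target followed by $h-1$ steps toward it. So $J_0>0$.

The derivative is thus positive for $m\le g-2$, whatever $C_1$ and $C_2$ are. Choose $C_1$ large enough to make it positive for $m=g-1$. Then choose $C_2$ large enough to make it positive for $m\ge g$. There are finitely many states and segments, so every sufficiently small $\varepsilon>0$ gives valid probabilities and a guarantee above $V_M$.

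Finally, $\theta$ is found by Gaussian elimination. Dynamic programming over time, position, direction and memory state gives the $J$'s, and then the detection polynomials, which have degree at most $t$. All numbers involved are rationals of bit length polynomial in $d$. The lowest-order nonzero coefficient of each polynomial $\mathsf{ppd}-V_M$ is positive. Comparing it with the sum of the absolute values of the other coefficients gives a suitable $\varepsilon$ of polynomial bit length. □

### 6.3 An Example

Memory also helps on some instances with $\rho>1/4$. Take $d=12$ and $t=7$, so that $g=5$ and $\rho=1/3$. By Lemma 1 and the first part of Theorem 4,

$$V_M\le U(1/5)=2304/15625=0.147456 .$$

Now let the robots turn only in even time units, each time with probability $1/3$. Seven consecutive steps contain at most four decisions, so segments $1,\dots,7$ are covered with probability at least $(2/3)^4>4/27$. Segments $8,\dots,12$ are covered if the robots turn at the first opportunity and go straight at the next two, which has probability $4/27$. Hence $V_C\ge4/27>0.148>V_M$.

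## 7. Summary

For unit turning cost, perfect local sensing and $d/2\le t<d$, we determined the value of the unrestricted perimeter patrol problem to within a factor $2e$, and asymptotically as $\rho\to0$. An explicit Markovian patrol achieves both guarantees for any number of robots. For $\rho\le1/4$, memory strictly improves on the best Markovian patrol, within the coordinated class, exactly when $2t-d\ge2$.

Several questions remain. We have not determined $V^*$ exactly in general, and the gain in Theorem 14 may be small. We do not know whether uncoordinated teams can ever beat coordinated ones. Other turning costs, imperfect sensing and open fences are not covered by our theorems.
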